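# Rate-Distortion-Perception Traversal With Diffusion Beyond Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bi, and Zhang proved that reverse channel coding (RCC) followed by a score-scaled probability flow ODE attains the rate-distortion-perception (RDP) function of a scalar Gaussian source. We extend this guarantee to general sources in $\mathbb R^d$. For every square-integrable source, the same scheme is within an absolute constant per dimension of the RDP function. If the score is Lipschitz, its excess rate at noise variance $t$ is $O(dt^2)$, uniformly over the perception level. The bound holds at all rates and is zero for isotropic Gaussians, so it contains the original theorem. We determine the exact coefficient of $t^2$, and we prove that isotropic Gaussians are the only sources for which this encoder is exactly optimal, whatever the decoder. Finally, we show that moving half of the flow to the encoder cancels the leading loss. The resulting scheme is still training-free and has excess rate $O(t^3)$ for smooth sources.

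## I. Introduction

A perception-aware compressor must keep its reconstruction close to the source both samplewise and in distribution. For squared error and the Wasserstein-2 distance, the cost of doing so is the information RDP function of Blau and Michaeli [2]:

$$
R(D,P)=\inf_{p_{Y|X}} I(X;Y)\quad\text{s.t.}\quad \mathbb E|X-Y|^2\le D,\quad W_2^2(p_X,p_Y)\le P. \tag{1}
$$

With unlimited common randomness, this is the optimal asymptotic rate [3]. It has been evaluated for scalar [4] and vector [5] Gaussian sources. The theory has since been extended to limited common randomness [6], [7].

DiffC [8] turns a pre-trained diffusion model into a codec: it transmits a noisy copy of the source by RCC and then denoises it. Wang, Bi, and Zhang [1] added a parameter $\rho$ that scales the score in the decoder. Their main result [1, Thm. 4] is that the noise level and $\rho$ together attain (1) for a scalar Gaussian source. They left open the analysis in higher dimension, and they asked for efficient approximations to reverse water-filling. Later optimality analyses of related decoders also concern Gaussian sources [9], [10].

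This paper compares the scheme of [1] with the true RDP function of a general source, for which no formula is available. The contributions are as follows.

- We bound the excess rate in every dimension, at every rate, and for every $\rho$. The bound is quadratic in the distance of the score from that of an isotropic Gaussian. Its zero case recovers [1, Thm. 4] (Theorem 3).
- We show that the quadratic order is sharp and find its coefficient for every Lipschitz score (Theorem 4). We also identify all square-integrable sources with zero excess rate (Theorem 5).
- We give a split-flow scheme that uses the same pre-trained model and lowers the excess rate from order $t^2$ to $O(t^3)$. It needs no eigen-decomposition and no per-dimension parameters (Theorem 6).

**Notations:** All sources satisfy $\mathbb E|X|^2<\infty$. Information is in nats unless stated otherwise. We write $\gamma_u$ for the density of $\mathcal N(0,u\mathbf I)$, $N$ for an independent standard Gaussian vector, and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. For matrices, $M:M'=\operatorname{Tr}(M^\top M')$ and $\|M\|_F^2=M:M$.

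## II. Background

### A. Diffusion Models and the Score-Scaled ODE

Let $Z_u=X+\sqrt u\,N$ have density $p_u$ and score $s_u=\nabla\log p_u$, and put $H_u=\nabla s_u$. The corresponding objects for $X$, when they exist, are $p$, $s$, and $H$. Tweedie's formulas read

$$
\mathbb E[X|Z_u=y]=y+us_u(y),\qquad \operatorname{Cov}[X|Z_u=y]=u\mathbf I+u^2H_u(y). \tag{2}
$$

In particular, $\mathbb E|s_u(Z_u)|^2\le d/u$ and $\operatorname{Tr}H_u\ge-d/u$.

For $\rho\in[0,1]$, set $a=\rho/2$ and $\kappa=1-a$. The decoder of [1] solves

$$
\frac{dy_u}{du}=-\kappa s_u(y_u),\qquad y_t=Z_t, \tag{3}
$$

backwards in $u$ and outputs $Y=y_0$. This is the variance-preserving ODE of [1] after dividing the state by $\sqrt{\bar\alpha}$ and taking $u=(1-\bar\alpha)/\bar\alpha$ as time. At $\rho=1$ it is the probability flow ODE (PF-ODE) [11]. As in the theorems of [1], scores are exact and the step size tends to zero.

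### B. Reverse Channel Coding

Suppose that a channel $p_{Z|X}$ and a reference law $q$ satisfy $\mathbb E\,\mathrm{KL}(p_{Z|X}\|q)=K$ bits. With common randomness, an exact sample of $Z$ can be sent in at most $K+\log_2(K+1)+5$ bits on average, and in $K$ bits per symbol asymptotically [12], [13]. We therefore call this divergence the *rate*. Every upper bound below has a one-shot version with this logarithmic overhead.

The scheme of [1] uses $q=p_t$, so its rate is $I(X;Z_t)$. Its distortion, perception level, and *excess rate* are

$$
D_t^\rho=\mathbb E|X-Y|^2,\qquad P_t^\rho=W_2^2(p_X,p_Y),\qquad G_t^\rho=I(X;Z_t)-R(D_t^\rho,P_t^\rho)\ge0 .
$$

### C. Existing Optimality Guarantees

In this notation, [1, Thm. 4] states that $G_t^\rho=0$ for scalar Gaussian sources. For general sources, Theis et al. [8] studied the endpoint $\rho=1$. For smooth densities, they showed that the flow halves the distortion of ancestral sampling as $t\to0$. They also showed that it is the best perfectly realistic decoder of $Z_t$ for rotated product sources.

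For a fixed observation $Z$ with $m=\mathbb E[X|Z]$, Freirich et al. [14, Thm. 1] proved that the least distortion at perception level $P$ is

$$
\mathbb E|X-m|^2+\big(W_2(p_X,p_m)-\sqrt P\big)_+^2. \tag{4}
$$

These results keep the encoder fixed, whereas (1) optimizes over it.

The two edges of the RDP surface have their own high-resolution theories. At $P=\infty$, the Shannon lower bound is asymptotically tight [15]. At $P=0$, (1) is a Schrödinger bridge problem with equal marginals. Its cost was expanded in [16], and its optimizer was approximated by a Langevin diffusion in [17]. That approximation motivates both the reference posteriors and the split-flow scheme below.

## III. The Score-Scaled ODE for General Sources

### A. Existence of the Reconstruction

For $\rho<1$, the state $y_u$ does not have law $p_u$. The usual moment bound on the score therefore does not apply to it. An integrated form of the bound nevertheless holds.

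**Lemma 1.** *For every source, $t>0$, and $\rho\in[0,1]$, the limit $Y=\lim_{u\downarrow0}y_u$ exists almost surely and in $L^2$. Moreover, $D_t^\rho\le(3-\rho)^2td$ and $P_t^1=0$.*

*Proof.* See Appendix A. ∎

### B. A Certificate of Near-Optimality

The next lemma bounds an excess rate without evaluating (1). It combines the variational lower bound of rate-distortion theory [18] with a Kantorovich duality argument.

Suppose that $p>0$ and that $s$ is Lipschitz. For $\beta\in[0,1]$ and $\varepsilon>0$, define the reference posteriors

$$
q_y(x)\propto p(x)^\beta\gamma_\varepsilon(x-y),\qquad \mu(y)=\int xq_y(x)\,dx .
$$

**Lemma 2.** *Assume that $\operatorname{Cov}(q_y)\preceq c\varepsilon\mathbf I$ for all $y$. Let $Z$ be any observation of $X$, and let $Y=Y(Z)$ have distortion $D<\infty$ and perception level $P=W_2^2(p,p_Y)$. Let $X'\sim p$ be coupled with $Y$ in any way, and let $\theta\in(0,1)$ satisfy $(1-\theta)c<1$. Put $\Xi=Y-(1-\theta)\mu(Y)-\theta X'$. Then*

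$$
I(X;Z)-R(D,P)\le \mathbb E\,\mathrm{KL}(p_{X|Z}\|q_Y)+\frac{\mathbb E|\Xi|^2}{2\varepsilon(1-\theta)\big(1-(1-\theta)c\big)}. \tag{5}
$$

*If $P=0$ or $\beta=0$, the second term may be omitted. If $\beta=0$, the bound also holds with $R(D,\infty)$ in place of $R(D,P)$.*

*Proof.* See Appendix B. ∎

## IV. Traversing the RDP Function: Sharp Bounds and an Improved Algorithm

### A. Excess Rate of the Score-Scaled Scheme

For $k,\delta\ge0$, call a source *$(k,\delta)$-regular* if it has a positive $C^1$ density and $x\mapsto s(x)+kx$ is $\delta$-Lipschitz. A source with an $L$-Lipschitz score is $(0,L)$-regular, so log-concavity is not required. Examples include all nondegenerate Gaussians and their convolutions with arbitrary compactly supported laws.

**Theorem 3.** *For every source in $\mathbb R^d$, every $t>0$, and every $\rho\in[0,1]$,*

$$
G_t^\rho\le\frac d2\log\big(1+(3-\rho)^2\big). \tag{6}
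$$

*If the source is $(k,\delta)$-regular, then also*

$$
G_t^\rho\le C\,d\Big(\frac{\delta t}{1+kt}\Big)^2, \tag{7}
$$

*where $C$ is an absolute constant; one may take $C=2500$. For $\rho=0$, both bounds remain true with $R(D_t^0,\infty)$ in place of $R(D_t^0,P_t^0)$.*

*Proof.* The first bound follows from Lemma 1. For the second, we choose the parameters of Lemma 2 so that the linear part of the score cancels exactly. See Appendix C. ∎

The source $\mathcal N(\mu_0,\sigma^2\mathbf I)$ is $(\sigma^{-2},0)$-regular. Thus [1, Thm. 4] is the case $d=1$, $\delta=0$ of (7). For $k>0$, the excess rate is at most $Cd(\delta/k)^2$ simultaneously at all rates. We have not optimized $C$; the next theorem gives the true coefficient at high resolution.

*Remark 1.* If $\delta t/(1+kt)\le1/4$, the vector field in (3) is uniformly Lipschitz, so $P_t^\rho$ is continuous in $\rho$. Every perception level in $[0,P_t^0]$ is then attained from the same bitstream. The last sentence of Theorem 3 covers all larger levels.

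**Theorem 4.** *Suppose that $p>0$ and that $s$ is Lipschitz. Let*

$$
J=\mathbb E|s(X)|^2,\qquad V=\mathbb E\Big\|H(X)+\frac Jd\mathbf I\Big\|_F^2=\mathbb E\|H(X)\|_F^2-\frac{J^2}d .
$$

*Then, for each $\rho\in[0,1]$,*

$$
G_t^\rho=\frac{(2-\rho)^2}{16}\,V\,t^2+o(t^2)\qquad(t\to0). \tag{8}
$$

*Proof.* The upper bound is the limit of (5). For the lower bound, we perturb the coupling so that the information decreases while $D$ and $P$ stay fixed. See Appendix D. ∎

For a Gaussian vector with covariance eigenvalues $\lambda_i$, we have $V=\sum_i\lambda_i^{-2}-d^{-1}(\sum_i\lambda_i^{-1})^2$. For the standard logistic source, $V=1/45$.

The coefficient $V$ vanishes only for isotropic Gaussians. The same conclusion holds at every fixed rate, with no smoothness assumption and for arbitrary decoders.

**Theorem 5.** *For any source and any $t>0$, the following are equivalent.*

1. *Some decoder of $Z_t$, possibly randomized, has distortion $D$ and perception level $P$ with $I(X;Z_t)=R(D,P)$.*
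2. *$G_t^\rho=0$ for all $\rho\in[0,1]$.*
3. *$X$ is an isotropic Gaussian on an affine subspace of $\mathbb R^d$, possibly a single point.*

*Proof.* See Appendix E. ∎

### B. The Split-Flow Scheme

Theorem 5 suggests changing the encoder. The decoder (3) moves its input by about $\kappa ts$. We apply half of this displacement before adding the noise and half afterwards, as in Strang's symmetric splitting [19].

Extend the pre-trained scores to small negative times by

$$
s_{-u}:=2s-s_u\qquad(u>0).
$$

Let $F_{u\to w}$ be the flow of the unscaled PF-ODE $dy/du=-s_u(y)/2$ from time $u$ to time $w$.

**Algorithm 1 (Encoder).**
1. Compute $\Phi(X)=F_{0\to-\kappa t}(X)$.
2. Send $\tilde Z=\Phi(X)+\sqrt t\,N$ by RCC with reference law $p_{at}$.

**Algorithm 2 (Decoder).**
1. Recover $\tilde Z$ using the shared seed.
2. Output $\tilde Y=F_{at\to(a-\kappa)t}(\tilde Z)$.

The rate is $\tilde R=\mathbb E\,\mathrm{KL}(\mathcal N(\Phi(X),t\mathbf I)\|p_{at})$, which includes the cost of the mismatched reference. Let $\tilde D$ and $\tilde P$ be the distortion and perception level of $\tilde Y$.

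**Theorem 6.** *Suppose that $p>0$, that $s$ is smooth, and that each derivative of $s$ of order at least one is bounded. Then, as $t\to0$ and uniformly in $\rho\in[0,1]$,*

$$
0\le\tilde R-R(\tilde D,\tilde P)=O(t^3).
$$

*Moreover, $\tilde D=td+O(t^2)$ and $\sqrt{\tilde P}=\frac12(1-\rho)t\sqrt J+O(t^2)$. At $\rho=1$, $\tilde P=O(t^6)$. The implied constants depend on the source.*

*Proof.* See Appendix F. ∎

By Theorem 4, this improves the order of the excess rate for every such source other than an isotropic Gaussian. In particular, it does so for all nondegenerate anisotropic Gaussians.

*Remark 2.* The progressive RCC of [1], [8] still applies. The target transitions are the usual Gaussian bridges, with $\Phi(X)$ in place of $X$. The reference transitions are those of the pre-trained model, with time shifted by $at$. The two path laws have the same forward kernel, so their mean divergence is $\tilde R$.

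## V. Discussions

**On the Assumptions:** The bound (6) and Theorem 5 need only a second moment. They therefore cover discrete sources and sources on manifolds. The quadratic and cubic bounds need a regular density. Score error, discretization error, and the running time of RCC are not analyzed here.

**On the Split-Flow Scheme:** The improved order has two costs. The encoder depends on $\rho$, so one bitstream no longer serves every perception level. Also, at $\rho=1$ the perception level is $O(t^6)$ rather than exactly zero. We do not claim that $t^3$ is the best order achievable without training.

## VI. Conclusions

The optimality theorem of [1] is the zero case of a quantitative bound that holds in every dimension. Exact optimality of its encoder characterizes isotropic Gaussians. For all other sources with a Lipschitz score, the excess rate is quadratic in the noise variance, with coefficient given by (8). For smooth sources, splitting the flow between encoder and decoder removes this term without retraining.

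## Appendix A: Proof of Lemma 1

By (2) and Jensen's inequality,

$$
|us_u(y)|^2\le\mathbb E\big[|X-y|^2\,\big|\,Z_u=y\big]\le\mathbb E|X-y|^2 .
$$

The last step holds because conditioning reweights the law of $X$ by a decreasing function of $|X-y|$. The field in (3) is thus smooth with linear growth, and it generates diffeomorphisms for $u\in(0,t]$.

We claim that

$$
\mathbb E\int_u^t|s_w(y_w)|^2dw\le\int_u^t\frac dw\,dw. \tag{9}
$$

If $\kappa=1/2$, then $y_w\sim p_w$, and (9) follows from (2).

Suppose that $\kappa>1/2$, and let $\pi_w$ be the density of $y_w$. Along a trajectory, the heat equation and the continuity equation give

$$
\frac d{dw}\log p_w(y_w)=\tfrac12\operatorname{Tr}H_w+(\tfrac12-\kappa)|s_w|^2,\qquad \frac d{dw}\log\pi_w(y_w)=\kappa\operatorname{Tr}H_w .
$$

Since $\pi_t=p_t$ and $\operatorname{Tr}H_w\ge-d/w$,

$$
\log\frac{p_u(y_u)}{\pi_u(y_u)}\ge(\kappa-\tfrac12)\int_u^t\Big(|s_w(y_w)|^2-\frac dw\Big)dw .
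$$

The ratio on the left has mean one, so Jensen's inequality gives (9).

Integrating (9) against $du/(2\sqrt u)$ over $(0,t)$ yields $\mathbb E\int_0^t\sqrt w\,|s_w(y_w)|^2dw\le2d\sqrt t$. By Cauchy–Schwarz,

$$
\mathbb E\Big(\int_0^t|s_w(y_w)|\,dw\Big)^2\le4td .
$$

Hence $y_u$ converges almost surely and in $L^2$, and $\|X-Y\|_2\le(1+2\kappa)\sqrt{td}=(3-\rho)\sqrt{td}$. For $\rho=1$, letting $u\to0$ in $y_u\sim p_u$ gives $Y\sim p_X$. ∎

## Appendix B: Proof of Lemma 2

Let $\psi=\log(p^\beta*\gamma_\varepsilon)$. Then

$$
\nabla\psi(y)=\frac{\mu(y)-y}\varepsilon,\qquad -\frac1\varepsilon\mathbf I\preceq\nabla^2\psi\preceq\frac{c-1}\varepsilon\mathbf I .
$$

Both $\psi$ and $\log p$ grow at most quadratically, so the expectations involving them are finite. With $C_0=(\beta-1)\mathbb E\log p(X)-\frac d2\log(2\pi\varepsilon)$,

$$
I(X;Z)=\mathbb E\,\mathrm{KL}(p_{X|Z}\|q_Y)+C_0-\frac D{2\varepsilon}-\mathbb E\psi(Y).
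$$

Any $Y^*$ that is feasible in (1) satisfies

$$
I(X;Y^*)\ge\mathbb E\log\frac{q_{Y^*}(X)}{p(X)}\ge C_0-\frac D{2\varepsilon}-\mathbb E\psi(Y^*).
$$

It remains to bound $\mathbb E\psi(Y^*)-\mathbb E\psi(Y)$. This difference is zero if $P=0$. If $\beta=0$, then $\psi=0$, and the perception constraint is not needed.

In general, couple $Y^*$ optimally with $X'$. Then $\mathbb E|X'-Y^*|^2\le P\le\mathbb E|X'-Y|^2$. Setting

$$
\Psi(y)=\psi(y)-\frac{\theta|X'-y|^2}{2\varepsilon(1-\theta)},
$$

we obtain $\mathbb E\psi(Y^*)-\mathbb E\psi(Y)\le\mathbb E[\sup\Psi-\Psi(Y)]$.

The function $\Psi$ is strongly concave with modulus $\lambda=(1-(1-\theta)c)/(\varepsilon(1-\theta))$, and $\nabla\Psi(Y)=-\Xi/(\varepsilon(1-\theta))$. The inequality $\sup\Psi-\Psi(Y)\le|\nabla\Psi(Y)|^2/(2\lambda)$ gives (5). ∎

## Appendix C: Proof of Theorem 3

### A. The Bound for Arbitrary Sources

We use the classical additive-noise argument (cf. [20]). Suppose that $\mathbb E|X-Y^*|^2\le D$, and take $N$ independent of $(X,Y^*)$. Then

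$$
I(X;Z_t)-I(X;Y^*)\le I(X;Z_t|Y^*)\le h(Z_t-Y^*)-h(\sqrt tN)\le\frac d2\log\Big(1+\frac D{td}\Big).
$$

Together with Lemma 1, this proves (6).

Put $\tau=t/(1+kt)$. If $\delta\tau>1/4$, then (6) implies (7). From now on we assume that $\delta\tau\le1/4$.

### B. Preliminaries

We use the Cramér–Rao, Brascamp–Lieb, and Bakry–Émery inequalities (see [21] for the last two). If $\nu\propto e^{-U}$ and $0\prec\lambda\mathbf I\preceq\nabla^2U\preceq\lambda'\mathbf I$, they give

$$
\frac1{\lambda'}\mathbf I\preceq\operatorname{Cov}(\nu)\preceq\frac1\lambda\mathbf I,\qquad \mathrm{KL}(\nu'\|\nu)\le\frac1{2\lambda}\mathbb E_{\nu'}\Big|\nabla\log\frac{\nu'}\nu\Big|^2 . \tag{10}
$$

For $u\le t$, a posterior of $X$ given $Z_u$ satisfies these hypotheses with $\lambda=1/u+k-\delta\ge3/(4\tau)$ and $\lambda'=1/u+k+\delta$. By (2),

$$
\|(1+ku)H_u+k\mathbf I\|_{\rm op}\le\frac\delta{1+(k-\delta)u}\le\frac{4\delta}{3(1+ku)} . \tag{11}
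$$

Also $s_u(y)=\mathbb E[s(X)|Z_u=y]$, which gives $|s_u(y)-s(y)|\le(k+\delta)(u|s_u(y)|+2\sqrt{ud})$. Hence $s_u\to s$ locally uniformly as $u\to0$. The fields $s_u$ have uniformly linear growth, and each trajectory of (3) is bounded on $[0,t]$.

Fix $Z_t=z$, and define

$$
v=s_t(z),\qquad m=z+tv,\qquad r=2\sqrt{\tau d}+\sqrt{t\tau}\,|v|,\qquad e(x)=s(x)-v+k(x-m).
$$

Averaging over $z$ gives $\mathbb Er^2\le9\tau d$.

The function $e$ is $\delta$-Lipschitz and has mean zero under $p_{X|Z_t=z}$. Let $\nu$ be any law with mean $m_\nu$ and covariance at most $\frac43\tau\mathbf I$. Coupling $\nu$ independently with this posterior shows that

$$
|\mathbb E_\nu e|\le\delta\big(|m_\nu-m|+2\sqrt{\tau d}\big). \tag{12}
$$

### C. The Trajectory

Let $m_u$ and $e_u$ be the conditional means of $X$ and $e(X)$ given $Z_u=y_u$. Put $\eta_u=y_u-m+uv$, so that $\eta_t=0$. From $s_u(y_u)=v-k(m_u-m)+e_u$ and (2), we get

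$$
s_u(y_u)=v+\frac{e_u-k\eta_u}{1+ku},\qquad m_u-m=\frac{\eta_u+ue_u}{1+ku}. \tag{13}
$$

Thus $\eta_u'=av+\kappa(k\eta_u-e_u)/(1+ku)$. Variation of constants gives

$$
\frac{\eta_u}{1+ku}=-b_a(u)v+\Gamma_a(u),\qquad \Gamma_a(u)=\int_u^tK_a(u,w)e_w\,dw, \tag{14}
$$

where

$$
b_a(u)=\frac1k\Big[\Big(\frac{1+kt}{1+ku}\Big)^a-1\Big],\qquad K_a(u,w)=\kappa(1+ku)^{\kappa-1}(1+kw)^{-\kappa-1}.
$$

For $k=0$, read $b_a(u)=a(t-u)$.

Write $b_a=b_a(0)$, $\Gamma_a=\Gamma_a(0)$, and $S=\sqrt{1+kt}$. Then

$$
0\le b_a(u)\le b_{1/2}=\frac t{1+S}\le\sqrt{t\tau},\qquad \int_u^tK_a\,dw\le\int_0^t\kappa(1+kw)^{-\kappa-1}dw\le\tau .
$$

By (12)–(14), the finite number $e^*=\sup_u|e_u|$ satisfies $e^*\le\delta(r+2\tau e^*)$. Therefore

$$
e^*\le2\delta r,\qquad|\Gamma_a(u)|\le2\delta\tau r,\qquad Y=m-b_av+\Gamma_a. \tag{15}
$$

We next compare this trajectory with the one for $a=1/2$ started at the same $z$. Put $\theta=b_a/b_{1/2}$. Since $b_a$ is convex in $a$ and $b_0=0$, we have $\theta\le\rho$. Since $x^{1/2}-x^a$ is nondecreasing for $x\ge1$,

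$$
0\le b_{1/2}(u)-b_a(u)\le(1-\theta)b_{1/2}.
$$

Let $\Delta=\sup_u|\Gamma_a(u)-\Gamma_{1/2}(u)|$. By (11), (13), and (14), the values of $e_u$ on the two trajectories differ by at most $\frac43\delta((1-\theta)r+\Delta)$.

To compare the kernels, put $x=(1+kw)/(1+ku)\ge1$. The inequality $|1-\log y|\le\sqrt y$ for $y\ge1$ gives

$$
|\partial_aK_a|=(1+ku)^{-2}x^{-\kappa-1}|1-\log x^\kappa|\le(1+kw)^{-5/4}.
$$

The right side has integral at most $4\tau$ over $[0,t]$. As $\frac12-a\le\frac12(1-\theta)$, we conclude that

$$
\Delta\le4(1-\theta)\delta\tau r+\tfrac43\delta\tau\big((1-\theta)r+\Delta\big),\qquad\text{so}\qquad \Delta\le8(1-\theta)\delta\tau r. \tag{16}
$$

### D. The Certificate

Apply Lemma 2 with this $\theta$, with $X'$ the output of the $\rho=1$ decoder, and with

$$
A=1+kb_a=(1+kt)^a,\qquad \varepsilon=A\tau,\qquad \beta=b_a/\varepsilon .
$$

These choices satisfy

$$
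\frac1\varepsilon+\beta k=\frac1\tau,\qquad 1-\frac1A=\beta k\tau,\qquad 0\le\beta\le1,\qquad \theta=\beta\,\frac{A(1+S)}{S^2}\le2\beta .
$$

The law $q_y$ is strongly log-concave with modulus $1/\tau-\beta\delta\ge3/(4\tau)$. We may thus take $c=1/(A-\delta b_a)$. Since $1/b_{1/2}+k\ge1/\tau$,

$$
1-(1-\theta)c=\frac{b_a(1/b_{1/2}+k-\delta)}{A-\delta b_a}\ge\frac{3\beta}4. \tag{17}
$$

*The divergence term.* By (15), the scores of $p_{X|Z_t=z}$ and $q_Y$ are, respectively,

$$
-\frac{x-m}\tau+e(x)\qquad\text{and}\qquad-\frac{x-m}\tau+\beta e(x)+\frac{\Gamma_a}\varepsilon . \tag{18}
$$

Under the posterior, $e$ is centered and has second moment at most $\frac43\delta^2\tau d$. Hence (10) and (15) give

$$
\mathrm{KL}(p_{X|Z_t=z}\|q_Y)\le\frac{2\tau}3\Big(\frac43\delta^2\tau d+4\delta^2r^2\Big)\le3\delta^2\tau r^2 .
$$

This is the only term when $\rho\in\{0,1\}$.

*The transport term.* Let $0<\rho<1$ and $\bar e=\mathbb E_{q_Y}e$. The score of $q_Y$ has mean zero, so (18) gives

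$$
\mu(Y)-m=\Gamma_a/A+\beta\tau\bar e. \tag{19}
$$

By (12) and (15), $|\bar e|\le\frac32\delta r+\frac14|\bar e|$, that is, $|\bar e|\le2\delta r$.

In $\Xi$, the multiples of $v$ cancel because $b_a=\theta b_{1/2}$. What remains is

$$
\Xi=(1-\theta)\beta\tau(k\Gamma_a-\bar e)+\theta(\Gamma_a-\Gamma_{1/2}). \tag{20}
$$

Using $k\tau\le1$, $\theta\le2\beta$, (15), and (16), we get $|\Xi|\le20\beta(1-\theta)\delta\tau r$. By (17) and $\varepsilon\ge\tau$, the integrand of the second term in (5) is at most $267\delta^2\tau r^2$.

Adding the two terms gives $G_t^\rho\le270\,\delta^2\tau\,\mathbb Er^2\le2430\,d\delta^2\tau^2$. For $\rho=0$ we have $\beta=0$, which gives the assertion about $R(D_t^0,\infty)$. ∎

## Appendix D: Proof of Theorem 4

Let $s$ be $L$-Lipschitz. Its derivative $H$ exists and is symmetric almost everywhere. Integration by parts gives $\mathbb E\operatorname{Tr}H(X)=-J$. Put $k=J/d$ and $\bar H=H+k\mathbf I$, so that $\mathbb E\operatorname{Tr}\bar H(X)=0$. We must show that $G_t^\rho/t^2\to\kappa^2V/4$.

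### A. Upper Bound

Use Appendix C with this $k$ and with $\delta=L+k$. It gives $G_t^\rho\le\int g_tp_t$, where $g_t(z)$ is the sum of the integrands in (5). For small $t$, we have $g_t(z)\le270\delta^2\tau r^2\le C't^2(1+|z|^2)$.

Now $p_t\to p$ pointwise and $\int(1+|z|^2)p_t\to\int(1+|z|^2)p$. By generalized dominated convergence, it suffices to prove that

$$
g_t(z)/t^2\to\kappa^2\|\bar H(z)\|_F^2/4
$$

at each $z$ where $H(z)$ exists and is symmetric.

Fix such a $z$. For every $\eta>0$,

$$
|s(x)-s(z)-H(z)(x-z)|\le\eta|x-z|+C_\eta|x-z|^2 .
$$

Hence $s$ has mean $s(z)+o(\sqrt t)$ under any law with mean $z+O(t)$ and covariance $O(t)$. By (13)–(15) and (19), this applies to $q_Y$ and, uniformly in $u$, to the posteriors along both trajectories. Consequently,

$$
v=s(z)+o(\sqrt t),\qquad e^*,\ \bar e=o(\sqrt t),\qquad\Gamma_a,\ \Gamma_{1/2},\ \Xi=o(t^{3/2}).
$$

We also have $\varepsilon/t\to1$, $\beta\to a$, and $1-\theta\ge1-\rho$. By (17), the transport term, when present, is $o(t^2)$.

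For the divergence term, write $x=z+\sqrt t\,n$. Let $\ell_t(n)$ be $\log(p_{X|Z_t=z}/q_Y)$, shifted so that $\ell_t(0)=0$. By (18), $\nabla\ell_t(n)=t\kappa\bar H(z)n+o(t)$ pointwise, and $|\nabla\ell_t(n)|\le C't(1+|n|)$. Therefore

$$
\ell_t(n)/t\to\tfrac\kappa2\,n^\top\bar H(z)n,\qquad|\ell_t(n)|\le C''t(1+|n|^2).
$$

The posterior density of $n$ tends to $\gamma_1$ and is bounded by a constant multiple of $e^{-|n|^2/4}$. Taking expectations under it,

$$
\mathrm{KL}(p_{X|Z_t=z}\|q_Y)=\mathbb E\ell_t+\log\mathbb Ee^{-\ell_t}=\tfrac12\operatorname{Var}\ell_t+O(t^3)=\tfrac14\kappa^2t^2\|\bar H(z)\|_F^2+o(t^2).
$$

### B. Lower Bound

The only property of the decoder that we need is $Y(z)=z+\kappa ts(z)+o(t)$, locally uniformly. This follows from the locally uniform convergence $s_u\to s$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ have integral one, and put $\chi_t=t^{-d/2}\chi(\cdot/\sqrt t)$. For a smooth, compactly supported, symmetric matrix field $M$, define

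$$
\Delta_M(x,z)=t^2\sum_{i,j}\partial_{x_i}\partial_{z_j}\big[M_{ij}(z)\chi_t(x-z)\big].
$$

Both marginals of $\Delta_M$ vanish. Integration by parts gives

$$
\iint x\cdot z\,\Delta_M=t^2\!\int\operatorname{Tr}M,\qquad \iint x\cdot Y(z)\,\Delta_M=t^2\Big(\int\operatorname{Tr}M+\kappa t\!\int M:H+o(t)\Big).
$$

Fix fields $M$ and $M_0$ with $\int\operatorname{Tr}M=0$ and $\int\operatorname{Tr}M_0=1$. Choose $\xi_t$ so that $\Delta=\Delta_{M+\xi_tM_0}$ satisfies $\iint x\cdot Y(z)\Delta=0$. Then $\xi_t=-\kappa t\int M:H+o(t)$.

Let $\pi(x,z)=p(x)\gamma_t(z-x)$. In the coordinates $x=z+\sqrt t\,n$, the ratio $\Delta/\pi$ is supported in a fixed compact set. On that set, uniformly,

$$
\frac\Delta\pi=-t\,\frac{M(z):\nabla^2\chi(n)}{p(z)\gamma_1(n)}+o(t).
$$

For small $t$, therefore, $\pi+\Delta$ is a coupling of $p$ and $p_t$. Under this coupling, $Y(Z)$ still has distortion $D_t^\rho$ and perception level $P_t^\rho$. Its mutual information is thus at least $R(D_t^\rho,P_t^\rho)$, and it differs from $I(X;Z_t)$ by

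$$
\frac1t\iint x\cdot z\,\Delta+\mathrm{KL}(\pi+\Delta\|\pi)=t\xi_t+\frac12\iint\frac{\Delta^2}\pi+o(t^2).
$$

It follows that

$$
\liminf_{t\to0}\frac{G_t^\rho}{t^2}\ge\kappa\int M:H-\frac12\iint\frac{(M(z):\nabla^2\chi(n))^2}{p(z)\gamma_1(n)}\,dn\,dz .
$$

Let $\chi$ tend to $\gamma_1$ through normalized smooth cutoffs. Since $\int(M:\nabla^2\gamma_1)^2/\gamma_1=2\|M\|_F^2$, the right side tends to $\kappa\int M:\bar H-\int\|M\|_F^2/p$.

Finally, let $M/p\to\kappa\bar H/2$ in $L^2(p)$. Because $\mathbb E\operatorname{Tr}\bar H=0$, the constraint $\int\operatorname{Tr}M=0$ can be kept by subtracting a vanishing multiple of $M_0$. The limit is $\kappa^2V/4$. ∎

## Appendix E: Proof of Theorem 5

Projecting a reconstruction onto the affine hull of the source increases neither $D$ nor $P$. Hence $R(D,P)$ may be computed within that hull. The component of $Z_t$ normal to the hull is independent noise.

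Under (3), the normal component is multiplied by $(u/t)^\kappa$ and so tends to zero. Thus statement 3 implies statement 2, by Theorem 3 with $\delta=0$. Clearly statement 2 implies statement 1.

Now assume statement 1, with $X$ nonconstant and centered. Project the reconstruction $Y$ onto the hull and then center it. This does not increase $D$ or $P$, so the equality $I(X;Z_t)=R(D,P)$ persists. Absorbing the normal noise into the decoder, we may assume that the hull is $\mathbb R^d$. Write $Z=Z_t$ and $m(z)=z+ts_t(z)$.

### A. The Decoder Is Linear

The law of $(X,(Z,Y))$ has density $\gamma_t(z-x)/p_t(z)$ with respect to $p_X\otimes p_{Z,Y}$. Since $X$ spans $\mathbb R^d$, there is a bounded vector function $\alpha$ of bounded support with $\mathbb E\alpha(X)=0$ and $\mathbb E[\alpha(X)X^\top]=\mathbf I$.

Let $\varphi(Z,Y)$ be any centered, bounded vector function of bounded support. For small $|\eta|$, adding $\eta\,\alpha(x)\cdot\varphi(z,y)$ to the density gives a coupling with the same marginals. The distortion changes by $-2\eta\,\mathbb E[\varphi\cdot Y]$. The information $I(X;Z,Y)$ changes by $\eta\,\mathbb E[\varphi\cdot Z]/t+O(\eta^2)$.

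By optimality, $\mathbb E[\varphi\cdot Y]=0$ implies $\mathbb E[\varphi\cdot Z]=0$. The second linear functional is therefore a multiple of the first. Thus $Z-\lambda Y$ is almost surely constant for some $\lambda$, and the constant is zero by centering. Here $\lambda\ne0$ because $Z$ is nonconstant. If $\lambda<0$, a perturbation would lower both distortion and information. Hence $Y=cZ$ with $c>0$.

### B. The Decoder Is an Interpolation

No decoder of $Z$ has perception level at most $P$ and distortion below $D$. Otherwise, we could replace its output, with a small probability, by an independent copy. The result would be feasible in (1). By convexity, its mutual information would be below $I(X;Z)$, which is positive.

Put $W=W_2(p_X,p_{m(Z)})$. By (4), $\|Y-m(Z)\|_2=(W-\sqrt P)_+$. Two cases are immediate.

- If $\sqrt P\ge W$, then $m(z)=cz$. So $p_t$ is an isotropic Gaussian, and by characteristic functions so is $X$.
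- If $P=0$, then $X$ has the law of $c(X+\sqrt tN)$. Second moments give $c<1$, and iterating the identity shows that $X$ is an isotropic Gaussian.

It remains to treat $0<\sqrt P<W$. Couple $X'\sim p_X$ optimally with $Y$. Then

$$
W\le\|m(Z)-X'\|_2\le\|m(Z)-Y\|_2+\|Y-X'\|_2=W .
$$

Equality in the triangle inequality gives $Y=(1-\theta)m(Z)+\theta X'$ with $\theta\in(0,1)$. Thus $X'=T(Z)$, where

$$
T(z)=Az-bs_t(z),\qquad b=\frac{(1-\theta)t}\theta>0,\qquad A+\frac bt=\frac c\theta>0 .
$$

The coupling $(cZ,T(Z))$ is optimal and $Z$ has full support, so the smooth map $T$ is monotone. Also,

$$
\mathbb E|X|^2=\mathbb E|T(Z)|^2=A^2\,\mathbb E|Z|^2+2Abd+b^2\,\mathbb E|s_t(Z)|^2,
$$

which forces $A<1$.

### C. An Entropy Comparison

Since $A+b/t>0$ and $A<1$, the intermediate value theorem gives $\sigma>0$ with

$$
\varrho:=\frac\sigma{\sqrt{\sigma^2+t}}=A+\frac b{\sigma^2+t}.
$$

Put $\bar X=X/\sigma$ and $\bar Z=Z/\sqrt{\sigma^2+t}=\varrho\bar X+\sqrt{1-\varrho^2}N$. Let $e^g$ be the density of $\bar Z$ relative to $\gamma_1$. The function $g$ grows at most quadratically, because $p_t$ is bounded and $\log p_t(z)\ge\mathbb E\log\gamma_t(z-X)$.

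In these coordinates, $T$ becomes $z\mapsto z-b'\nabla g(z)$ with $b'=b/(\sigma\sqrt{\sigma^2+t})>0$. This map sends the law of $\bar Z$ to that of $\bar X$. Its monotonicity means that $\nabla^2g\preceq\mathbf I/b'$. Taylor's formula then gives $g(z-b'\nabla g(z))\le g(z)-\frac{b'}2|\nabla g(z)|^2$, and so

$$
\mathbb Eg(\bar X)\le\mathbb Eg(\bar Z)-\tfrac{b'}2\,\mathbb E|\nabla g(\bar Z)|^2. \tag{21}
$$

For the opposite inequality, let $Q$ be the Ornstein–Uhlenbeck kernel with correlation $\sqrt\varrho$. Let $U$ be the result of one step of $Q$ from $\bar X$, and let $f$ be its density relative to $\gamma_1$. A second step produces the law of $\bar Z$, so reversibility gives $e^g=Qf$. By Jensen's inequality and data processing,

$$
\mathbb Eg(\bar X)\ge\mathbb E(Q\log f)(\bar X)=\mathrm{KL}(p_U\|\gamma_1)\ge\mathrm{KL}(p_{\bar Z}\|\gamma_1)=\mathbb Eg(\bar Z).
$$

Together with (21), this forces $\nabla g=0$. Hence $\bar Z$ is standard Gaussian, and so is $\bar X$. ∎

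## Appendix F: Proof of Theorem 6

Let $L$ be the Lipschitz constant of $s$, and put $\omega=1+|s|$. Integrating $p(x+h)\ge p(x)e^{h\cdot s(x)-L|h|^2/2}$ over $x$ shows that $s(X)$ is sub-Gaussian. Thus $\omega(X)$ has moments of all orders.

In pointwise estimates below, $O(\cdot)$ may hide a fixed power of $\omega(x)$, or of $\omega(X)+|N|$. All estimates are uniform in $\rho$.

### A. Regularity

For $u\le1/(2L)$, the posterior given $Z_u=x$ is strongly log-concave with modulus $1/(2u)$. Its mode is within $2u|s(x)|$ of $x$. Posterior moments of $\omega$ are therefore bounded by powers of $\omega(x)$. Posterior central moments of $s$ are bounded uniformly.

We have $\partial^\alpha p_u/p_u=\mathbb E[(\partial^\alpha p/p)(X)|Z_u=x]$, and the heat equation converts time derivatives into space derivatives. Hence each derivative of $s_u(x)$ in $(u,x)$ is bounded by a constant times a power of $\omega(x)$, up to $u=0$.

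The purely spatial derivatives of $s_u$ of positive order are uniformly bounded. To see this, differentiate $\log p_u(x)=\log\mathbb Ee^{\log p(x+\sqrt uN)}$ at least twice. The result is a sum of posterior joint cumulants of derivatives of $\log p$. The only unbounded derivative is $s$. It occurs only in cumulants of order at least two, where it may be centered.

The extension to negative times inherits these bounds and is $C^1$ across $u=0$. For $h\ge0$ and $u,u-h\in[-t,t]$, the ODE and its variational equation give

$$
F_{u\to u-h}(x)=x+\tfrac h2s(x)+O(ht),\qquad\nabla F_{u\to u-h}(x)=\mathbf I+\tfrac h2H(x)+O(ht). \tag{22}
$$

These flows have bounded spatial derivatives of every positive order. They change $\omega$ by at most a constant factor.

### B. The Law of the Transmitted Variable

For small $u\le0$, let $\tilde p_u$ be the density of $F_{0\to u}(X)$, with score $\tilde s_u$. The formula

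$$
\log\tilde p_u=\log p\circ F_{u\to0}+\log\det\nabla F_{u\to0}
$$

shows that $\tilde s_u$ is smooth with linear growth. It also shows that its time derivatives are bounded by constants times powers of $\omega$.

We have $\partial_u\tilde p_u=\frac12\operatorname{div}(\tilde p_us_u)$, which at $u=0$ is the heat equation. Hence $\tilde s_u$ and $s_u$ agree to first order at $u=0$, and

$$
B_u:=\tfrac12(\tilde s_u-s_u)=O(u^2),\qquad \partial_u\tilde p_u=\tfrac12\operatorname{div}\nabla\tilde p_u-\operatorname{div}(\tilde p_uB_u).
$$

Let $W$ be an independent Brownian motion started from zero at time $-\kappa t$. On $[-\kappa t,0]$, solve

$$
dU_u=B_u(U_u)\,du+dW_u,\qquad U_{-\kappa t}=\Phi(X).
$$

The drift is smooth with linear growth, so the solution is unique. By the superposition principle [22], its marginals are $\tilde p_u$. In particular, $U_0\sim p$.

Realize $\sqrt tN$ as $W_0+\sqrt{at}\,N'$ with an independent standard Gaussian $N'$. Put $Z'=U_0+\sqrt{at}\,N'$, which has law $p_{at}$. Integrating the drift gives the first bound below. Girsanov's theorem and data processing give the second:

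$$
\|\tilde Z-Z'\|_2=O(t^3),\qquad\mathrm{KL}(p_{\tilde Z}\|p_{at})\le\frac12\int_{-\kappa t}^0\mathbb E|B_u(\Phi(X)+W_u)|^2du=O(t^5). \tag{23}
$$

Thus $I(X;\tilde Z)\le\tilde R\le I(X;\tilde Z)+O(t^5)$.

### C. The Certificate

Apply Lemma 2 with

$$
\beta=a,\qquad\varepsilon=t,\qquad c=\frac1{1-aLt},\qquad\theta=\rho(1-t^2),\qquad X'=F_{at\to0}(Z')\sim p .
$$

*The divergence term.* At $x=X$, the gradient of $\log(p_{X|\tilde Z}/q_{\tilde Y})$ equals

$$
\kappa s(X)+\frac{\nabla\Phi(X)^\top N}{\sqrt t}-\frac{\tilde Y-X}t. \tag{24}
$$

By (22) and $s(\tilde Z)=s(X)+\sqrt tH(X)N+O(t)$,

$$
\frac{\nabla\Phi(X)^\top N}{\sqrt t}=\frac N{\sqrt t}+\frac\kappa2\sqrt t\,H(X)N+O(t^{3/2}),
$$

$$
\frac{\tilde Y-X}t=\frac N{\sqrt t}+\kappa s(X)+\frac\kappa2\sqrt t\,H(X)N+O(t).
$$

The Hessian terms cancel because the flow is split equally. So (24) is $O(t)$, and (10) bounds the divergence term by $O(t^3)$. For $\rho=0$ there is no other term.

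*The transport term.* Let $\rho>0$. Integration by parts gives $\mu(y)-y=at\,\mathbb E_{q_y}s$. The law $q_y$ has covariance $O(t)$, so its mean is $y+O(t)$. Since $\nabla^2s$ is bounded, it follows that

$$
\mu(\tilde Y)-\tilde Y=\tfrac12\rho t\,s(\tilde Y)+O(\rho t^2).
$$

Put $X''=F_{at\to0}(\tilde Z)$. Since $\kappa-a=1-\rho$, (22) and (23) give

$$
\tilde Y-X''=\tfrac12(1-\rho)t\,s(X'')+O((1-\rho)t^2),\qquad\|X''-X'\|_2=O(t^3). \tag{25}
$$

Here $s(X'')=s(\tilde Y)+O(t)$. As $\theta\le\rho$, we obtain

$$
\Xi=\tfrac12(\theta-\rho)t\,s(\tilde Y)+O\big(\rho(1-\theta)t^2\big)+\theta(X''-X').
$$

Hence $\|\Xi\|_2\le C'\rho\big((1-\theta)t^2+t^3\big)$. For small $t$, we have $1-\theta\ge t^2$ and $1-(1-\theta)c\ge\rho/2$. The second term of (5) is therefore at most

$$
C''\,\frac{(1-\theta)^2t^4+t^6}{t(1-\theta)}=O(t^3).
$$

This proves the bound on the excess rate.

### D. The Operating Point

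Since $\tilde Y-X=\sqrt tN+\kappa ts(X)+O(t^{3/2})$, we have $\tilde D=td+O(t^2)$. By (25),

$$
\sqrt{\tilde P}\le\|\tilde Y-X'\|_2\le(1-\rho)\big(\tfrac12t\sqrt J+O(t^2)\big)+O(t^3).
$$

For the matching lower bound, expand $\mathbb E\log p(\tilde Y)-\mathbb E\log p(X)$ in two ways. Along the coupling in (25), it equals $\frac12(1-\rho)tJ+O(t^2)$. Along an optimal coupling, it is at most $\sqrt{J\tilde P}+L\tilde P/2$. Thus $\sqrt{\tilde P}\ge\frac12(1-\rho)t\sqrt J-O(t^2)$. ∎
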